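# The Exact Price of Conservative Multiple Testing with Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple testing is studied in a Gaussian linear model with fixed design, where each of $m$ independent tests has its own unknown mean and variance. We ask how conservative an upper confidence bound on the false content of a rejection region must be if it is valid under every distribution of these parameters. The answer is exact when the non-null effects have a continuous positive density with heavier than Gaussian tails, the non-null variances fill a half-line $(v_*,\infty)$ below which no variance falls, and mild integrability conditions hold. For a $q$-dimensional hypothesis, non-null tests of variance $v$ must in effect be counted as null throughout a neighborhood of zero of volume
$$c_q\{vE(v_*/v)/\log m\}^{q/2}.$$
Here $c_q$ is explicit and $E$ is the complete elliptic integral of the second kind. The volume does not depend on the residual degrees of freedom. A single bound, valid in finite samples, attains it. When $v_*>0$, no bound on the null proportion based on p-values alone does so. At levels where the oracle is nontrivial, we also find the exact leading loss of power under tail control of the false discovery proportion and, under a tangent condition, under control of the false discovery rate.

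## 1 Introduction

A gene expression experiment tests thousands of hypotheses with few replicates each, and every gene has its own variance. Controlling false discoveries requires an upper bound on the *false content* of a rejection region, the probability that a gene is null and falls in the region. Signorovitch (2007) built such bounds by conditioning on a statistic that is sufficient under the null, and showed that this statistic can carry information that p-values discard.

When small non-null effects occur, those bounds stay a fixed distance above the truth however many genes are measured. How much of this distance is unavoidable, and how much does information about the nuisance parameters help to close it?

The following observation suggests where the answer lies. Consider a null gene with variance $v$. A gene with a smaller variance $v'$ and an effect drawn from $N(0,v-v')$ produces an estimated effect with exactly the same distribution. Only the residuals separate the two, and a signed combination of smaller variances can imitate the residual distribution very accurately. The resolution available at variance $v$ should therefore depend on how far below $v$ the other variances extend.

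This paper finds that dependence exactly, under conditions (A1)–(A3) below. For a one-dimensional hypothesis, the effects that must be counted as null fill an interval of length
$$2\pi\sqrt{\frac{v\,E(v_*/v)}{\log m}},\qquad E(k)=\int_0^{\pi/2}\sqrt{1-k^2\sin^2u}\,du,$$
where $v_*$ is the smallest variance in the population. The factor $E(v_*/v)$ rises from $1$, the value for known variances, to $\pi/2$ as $v/v_*$ grows. One residual degree of freedom suffices to attain this length, and no fixed number of them shortens it.

Section 2 gives the model and Section 3 the sharp bound. Section 4 isolates the value of the nuisance information, and Section 5 converts the bound into an exact loss of power. Sections 6 and 7 discuss earlier work and limitations. Proofs are in the Appendix.

## 2 The Probabilistic Setting

Write the linear model for one gene in canonical form,
$$Y=(X,Z,W)\sim N\{(\gamma,\beta,0),\,vI_n\}\quad\text{on }\mathbb R^{d}\times\mathbb R^q\times\mathbb R^\nu,$$
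with $d\ge0$ and $q,\nu\ge1$ fixed. The null hypothesis is $\beta=0$, the nuisance parameter is $\xi=(\gamma,v)$, and $P_{\beta,\xi}$ is the law of $Y$. We observe independent $Y_1,\dots,Y_m$ with empirical measure $\mathbb P_m$. Their parameters are either fixed or drawn independently from a prior $G$.

Let $\mathcal P_G$ be the marginal law of $Y$, with density $f_G$. Let $G^0$ be the restriction of $G$ to $\{\beta=0\}$, with total mass $p_0$. The false and true contents of a Borel set $\Gamma$ are
$$N_G(\Gamma)=\int P_{0,\xi}(\Gamma)\,dG^0(\xi),\qquad T_G(\Gamma)=\mathcal P_G(\Gamma)-N_G(\Gamma).$$

Validity will be required under *every* prior. Performance is evaluated at *regular* priors. These are concentrated on $\{v\ge v_*\}$ for some $v_*\ge0$, and their non-null part has a Lebesgue density $g(\beta,\xi)$ on $\mathbb R^q\times\Xi$, where $\Xi=\mathbb R^d\times(v_*,\infty)$, such that:

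- **(A1)** $g$ is continuous, and $e^{\varepsilon|\beta|^2}g(\beta,\xi)$ is bounded away from zero on $\mathbb R^q\times\mathcal C$ for every $\varepsilon>0$ and compact $\mathcal C\subset\Xi$;
- **(A2)** $\int v^{q/2}\sup_\beta g(\beta,\xi)\,d\xi<\infty$;
- **(A3)** $\mathbb E_G\log^q(1+|\beta|+|\gamma|+v+1/v)<\infty$.

For example, $v-v_*$ may be inverse gamma, $\gamma$ normal, and the non-null $\beta/\sqrt v$ Laplace or Student, independently. Null and non-null genes may have different nuisance distributions.

Signorovitch (2007, Section 11) proposes the conditional density of the p-value at 1 as the tightest identifiable bound on the conditional null frequency. This amounts to evaluating $f_G$ at the point with $z=0$ and the observed values of $x$ and $|z|^2+|w|^2$. Before truncation at one, it bounds the false content by
$$N_G(\Gamma)+\iint e^{-|\beta|^2/2v}g(\beta,\xi)P_{0,\xi}(\Gamma)\,d\beta\,d\xi .$$

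In the present model this excess is not forced by a lack of identifiability. Fix the arguments of the characteristic function of $Y$ that correspond to $X$ and $Z$. What remains is a Laplace transform in $v$, so $\mathcal P_G$ determines $G$. The real obstacle is that some priors with more nulls cannot be told from $G$ with $m$ observations.

## 3 The Tightest Valid Bound on the False Content

Let $\|Q\|$ be the supremum of $|Q(A)|$ over products of intervals $A\subseteq\mathbb R^n$. By the Vapnik–Chervonenkis inequality there is $a_m=C_n\sqrt{\log m/m}$ such that $\|\mathbb P_m-\mathbb E\,\mathbb P_m\|\le a_m$ with probability at least $1-1/m$, for any independent observations and any $m\ge2$. Define
$$U_m(\Gamma)=\sup\{N_{G'}(\Gamma):\ \|\mathcal P_{G'}-\mathbb P_m\|\le a_m\},$$
with value 1 if no prior qualifies. This bound uses no knowledge of $g$ or $v_*$.

Put $r_m=(\log m)^{-q/2}$ and $c_q=(4\pi)^q/\mathrm{vol}\{|\beta|\le1\}$, so that $c_1=2\pi$. For a regular prior define the finite measure
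$$D(\Gamma)=c_q\int_\Xi\{vE(v_*/v)\}^{q/2}\,g(0,\xi)\,P_{0,\xi}(\Gamma)\,d\xi .\tag{1}$$

**Theorem 1**

a. *Under any prior $G$, with probability at least $1-1/m$, $N_G(\Gamma)\le U_m(\Gamma)$ for all $\Gamma$. The same holds for fixed parameters, with $G$ their empirical distribution.*

b. *If $G$ is regular, then*
$$\sup_\Gamma\big|U_m(\Gamma)-N_G(\Gamma)-r_mD(\Gamma)\big|=o_P(r_m).$$

c. *Fix $\Gamma$, and let $U'_m$ be any statistics such that $U'_m\ge N_{G'}(\Gamma)$ with probability at least $1-\zeta$ under every prior $G'$. Then for every regular $G$ and $\varepsilon>0$,*
$$\limsup_m\ \Pr\nolimits_G\big[U_m'<N_G(\Gamma)+r_m\{D(\Gamma)-\varepsilon\}\big]\le\zeta .$$

Part c holds at each regular prior separately. Even a valid bound designed for one particular $G$ cannot improve on $U_m$ there.

## 4 The Value of the Nuisance Information

Take $\Gamma=\mathbb R^n$, so that the target is $p_0$. Let $\tilde g$ be the density of the non-null part of the law of $\beta/\sqrt v$, so that $\tilde g(0)=\int v^{q/2}g(0,\xi)\,d\xi$.

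**Corollary 1** *Let $G$ be regular.*

a. *For valid bounds on $p_0$ that use only the ratios $Z_i/|W_i|$, and in particular for those that use only F-test p-values, Theorem 1c holds with $D(\mathbb R^n)$ replaced by $c_q(\pi/2)^{q/2}\tilde g(0)$. This is strictly larger than $D(\mathbb R^n)$ when $v_*>0$.*

b. *If the standardized values $Z_i/\sqrt{v_i}$ are observed instead, the infimum of the attainable constants is $c_q\tilde g(0)$.*

Thus a floor on the variances makes the nuisance information useful even when $\xi$ is independent of the standardized effect. Without a floor, the full data on $m$ genes bound $p_0$, to leading order, only as well as $m^{2/\pi}$ exact z-scores would.

## 5 Optimal Rejection Regions and the Loss of Power

Let $\ell(y)=\Pr_G(\beta=0\mid Y=y)$. The power of the oracle at level $a$ is
$$\Pi(a)=\sup\{T_G(\Gamma):N_G(\Gamma)\le a\,\mathcal P_G(\Gamma)\}.$$
Suppose that $\operatorname{ess\,inf}\ell<\alpha<p_0$. Then $\Pi(\alpha)$ is attained by a likelihood ratio level set $\Gamma^*=\{\ell\le\tau\}$ with $\alpha<\tau<1$. Put $\lambda=(1-\tau)/(\tau-\alpha)$.

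Our procedure has three steps.

(i) Let $M=\lceil\exp\sqrt{\log m}\,\rceil$, and tile $[-M,M]^n$ by cubes of side $1/M$. Let $\mathcal G_m$ be the class of unions of these cubes, and put $b_m^2=\{(2M^2)^n+\log m\}/(2m)$.

(ii) Choose $\widehat\Gamma\in\mathcal G_m$ to maximize $\mathbb P_m(\Gamma)$ subject to
$$U_m(\Gamma)+b_m\le(\alpha-2/m)\,\mathbb P_m(\Gamma).$$
Take $\widehat\Gamma=\emptyset$ if no set is feasible.

(iii) Reject hypothesis $i$ if $Y_i\in\widehat\Gamma$.

Write $TP$ for the number of true positives, $FDP$ for the false discovery proportion and $FDR$ for its expectation.

**Theorem 2** *In parts b–d, let $G$ be regular with $\operatorname{ess\,inf}\ell<\alpha<p_0$.*

a. *For every $m\ge2$ and all fixed parameters, the procedure has $FDR\le\alpha$ and $\Pr(FDP>\alpha)\le2/m$.*

b. *Under $G$ it satisfies, in probability and in expectation,*
$$TP/m=\Pi(\alpha)-\lambda D(\Gamma^*)\,r_m+o(r_m).$$

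c. *Any procedures with $\Pr(FDP>\alpha)\le\zeta$ under every prior satisfy, for every $\varepsilon>0$,*
$$\limsup_m\ \Pr\nolimits_G\big[TP/m>\Pi(\alpha)-\{\lambda D(\Gamma^*)-\varepsilon\}r_m\big]\le\zeta .$$

d. *Suppose also that $\Pi$ lies strictly below its tangent at $\alpha$:*
$$\Pi(a)<\Pi(\alpha)+\lambda\mathcal P_G(\Gamma^*)(a-\alpha),\qquad a\in[0,1],\ a\ne\alpha.\tag{2}$$
*Then any procedures with $FDR\le\alpha$ under every prior satisfy*
$$\mathbb E_G\,TP/m\le\Pi(\alpha)-\lambda D(\Gamma^*)r_m+o(r_m).$$

Some condition like (2) is needed in part d. Where $\Pi$ lies below its concave majorant, randomizing between levels beats the level set even to first order (Nie and Wu 2023).

## 6 Connections to Other Testing Procedures

When the non-null law of the p-values is unrestricted, only an upper bound on $p_0$ is identifiable (Genovese and Wasserman 2004, Storey *et al.* 2004). Gao and Roquain (2026) reach that bound with finite-sample FDR control. Signorovitch (2007) localizes such bounds by conditioning, and step (ii) is the optimization of that paper with a different bound on the false content.

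The closest analytic work is by Jin and Cai (2007) and Cai and Jin (2010), who estimate $p_0$ by Fourier methods from one observation per test. The latter paper obtains logarithmic minimax rates over smoothness classes. We borrow two of its ideas: matching low frequencies, and trading noise variance for Gaussian effects. Its results concern worst-case rates with a single null variance. Theorem 1 gives the exact constant at each regular prior, for all rejection regions, with an unknown distribution of null variances. We know of no earlier result of this kind.

Optimizing a functional over a Kolmogorov neighborhood is due to Donoho (1988); see also Ignatiadis and Wager (2022). Sun and Cai (2007) approach the oracle with asymptotic error control. Empirical Bayes tests with unknown variances include those of Smyth (2004), Ignatiadis and Sen (2025) and Seo *et al.* (2026). Theorem 2 limits any such method that is made valid under all priors in the senses stated there.

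The constant $c_q$ comes from Turán's extremal problem for the ball. The interpolation and potential-theoretic tools are classical (Walsh 1969, Saff and Totik 1997).

## 7 Discussion

At regular priors, conservatism can be made to vanish, but only logarithmically, and the lower end of the variance distribution sets its constant. The procedure is a theoretical benchmark. We claim neither that it is easy to compute nor that it improves on existing methods at realistic $m$.

Condition (A1) excludes Gaussian effect distributions and bounded variances. Proposition 1 below does not use the lower bound in (A1), so (1) still bounds the excess from above for such priors if they meet the other conditions. We do not determine their exact constants.

## 8 Appendix

Throughout, $L=\log m$, $\phi_v$ is the $N(0,vI)$ density in the relevant dimension, and $\hat J(\omega)=\int e^{i\omega\cdot\beta}J(\beta)\,d\beta$. The letters $C,c$ denote positive constants that do not depend on $m$ or $s$.

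### Extremal functions in the effect

We use the solution of Turán's problem for the ball (Siegel 1935, Gorbachev 2001). A continuous positive definite function on $\mathbb R^q$ that equals 1 at the origin and vanishes outside the unit ball has integral at most $\mathrm{vol}\{|\omega|\le1/2\}=(2\pi)^q/c_q$.

**Lemma 1** *Let $\varepsilon>0$.*

a. *There is a Schwartz function $K\ge0$ with $K(0)=1$, $\int K\le(1+\varepsilon)c_q$, and $\hat K$ supported in a compact subset of the open unit ball.*

b. *There is a real Schwartz function $J$ with $\hat J=1$ on the unit ball and $\sup J\le(1+\varepsilon)/c_q$.*

**Proof.** For a, approximate the indicator of $\{|\omega|<1/2\}$ from inside by a smooth even function. Square its Fourier transform, normalize, and use Plancherel's identity.

Suppose b fails. The affine set of real Schwartz $J$ with $\hat J=1$ on the unit ball is then disjoint from the open convex set $\{\varphi\in C_0(\mathbb R^q):\sup\varphi<(1+\varepsilon)/c_q\}$. A separating functional must be positive, so we may take it to be a probability measure $\psi$. It satisfies $\int J\,d\psi\ge(1+\varepsilon)/c_q$ on the affine set.

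Being bounded below on an affine set, the functional is constant there. Hence $\hat\psi$ vanishes outside the unit ball. Turán's bound now gives $\int J\,d\psi=(2\pi)^{-q}\int\operatorname{Re}\hat\psi\le1/c_q$, a contradiction. ∎

### Extremal functions in the variance

For $0<k<1$ and $\operatorname{Re}z\ge0$, define
$$d\mu(u)=\frac1\pi\sqrt{\frac{1-u^2}{u^2-k^2}}\,du\ \text{ on }(k,1),\qquad V(z)=\int\log\Big|\frac{z+u}{z-u}\Big|\,d\mu(u).$$
Let $v_1<v_2<\cdots$ be the $O(s)$ points of $(k,1)$ with $\mu((k,v_j])=j/s$, and put
$$B_s(z)=\prod_j\frac{z-v_j}{z+v_j}.$$
On the right half-plane $|B_s(\operatorname{Re}z)|\le|B_s(z)|\le1$, and on the imaginary axis $|B_s|=1$.

**Lemma 2** *We have*
$$V(v)=E(k)-v\ \text{ on }[k,1],\qquad V'(v)=\sqrt{\frac{v^2-1}{v^2-k^2}}-1\ \text{ for }v>1.\tag{3}$$
*Moreover:*

(i) *$\log|B_s(v)|\le-sV(v)+o(s)$ uniformly for $v\ge k$;*

(ii) *$\log|B_s(v)|=-sV(v)+O(1)$ uniformly for $v\ge x$, for each fixed $x>1$;*

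(iii) *$|B_s'(v_j)|\ge e^{-sV(v_j)}/2$.*

**Proof.** Let $R(z)=\{(z^2-1)/(z^2-k^2)\}^{1/2}$, analytic off $\pm[k,1]$, with $R(\infty)=1$. Stieltjes inversion in the variable $z^2$ gives
$$R(z)-1=-\int\frac{2u}{z^2-u^2}\,d\mu(u).$$
Therefore $V'=\operatorname{Re}R-1$ on the positive axis, except at $k$ and $1$. The function $V$ is continuous, $V(0)=0$, and $\operatorname{Re}R=0$ on $(k,1)$. Finally,
$$V(k)+k=\int_0^k\sqrt{\frac{1-u^2}{k^2-u^2}}\,du=E(k).$$
This proves (3).

The kernel $u\mapsto\log|(v+u)/(v-u)|$ is nonnegative and unimodal. The number of nodes in any interval differs from $s$ times its $\mu$-measure by at most 2. So if the kernel is truncated at height $h$, its sum over the nodes differs from $s$ times its integral by at most $2h$.

For $v\ge x$ the kernel is bounded, which gives (ii). In general, the integral of the part above $h$ tends to zero uniformly in $v$ as $h\to\infty$, because the density of $\mu$ is in $L^{3/2}$. This gives (i).

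For (iii), take $v=v_j$. The kernel at $v_i$, $i\ne j$, is at most $s$ times its $\mu$-integral between $v_i$ and the next node toward $v_j$. These intervals are disjoint, so the sum over $i\neq j$ is at most $sV(v_j)$. The remaining factor of $|B_s'(v_j)|$ is $1/(2v_j)\ge1/2$. ∎

**Lemma 3**

a. *Let $0\le k<1$ and $\varepsilon>0$. There is $\eta\in(0,1/2)$ such that, for all large $s$, some function $\Phi_s$ is analytic on $\operatorname{Re}v>-\eta$, real on the real axis, and satisfies*
$$|\Phi_s|\le e^{s\{E(k)+\varepsilon\}},\qquad e^{-sv}\Phi_s(v)=\begin{cases}1+O(e^{-cs})&\text{on }[k,1],\\ O(s)&\text{on }[k,\infty).\end{cases}$$

b. *Let $0<k<1<v_\circ$. There are real $l_j$ with $|l_j|\le Ce^{s(v_\circ-v_j)-cs}$ such that every $F$ bounded and analytic on the closed right half-plane satisfies*
$$\Big|F(v_\circ)-\sum_jl_jF(v_j)\Big|\le Ce^{-s\{E(k)-v_\circ\}}\sup|F|.$$

**Proof.** For a, first suppose $k>0$ and work on $\operatorname{Re}v\ge0$. Fix $\delta>0$, and put $B=B_{(1+\delta)s}$ and $V_\delta(v)=(1+\delta)V(v)+v$. By (3), $V_\delta$ decreases on $[k,1]$ and has a unique minimizer $x_0>1$ on $[k,\infty)$. Its minimum $V_0$ satisfies $x_0\le V_0\le(1+\delta)E(k)$.

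By Lemma 2(ii), $|e^{sz}/B(z)|\le Ce^{sV_0}$ on the strip $x_0\le\operatorname{Re}z\le x_0+2/s$. Set
$$I(v)=\frac1{2\pi i}\int_{\operatorname{Re}z=x_0}\frac{e^{sz}}{B(z)}\,\frac{2x_0\,dz}{(z-v)(v+2x_0-z)} .$$
Define $\Phi=e^{sv}-BI$ to the left of the line and $\Phi=-BI$ to its right. By the jump formula for Cauchy integrals, these expressions continue each other analytically. By symmetry, $\Phi$ is real on the real axis.

When $\operatorname{Re}v\le x_0+1/s$, move the line to $x_0+2/s$. In either case $v$ is then at distance at least $1/s$ from the line, and
$$\big|\Phi(v)-e^{sv}\mathbf 1\{\operatorname{Re}v\le x_0+1/s\}\big|\le Cs\,e^{sV_0}|B(v)|.$$
Hence $|\Phi|\le Cse^{sV_0}$. On $[k,(1+x_0)/2]$ we have $V_\delta-V_0\ge c$, so Lemma 2(i) gives $e^{-sv}\Phi=1+O(e^{-cs})$. For larger $v$, Lemma 2(ii) gives $e^{-sv}\Phi=O(s)$.

For general $k\geq 0$, apply this construction with $(k+\eta)/(1+\eta)$ in place of $k$ and $(1+\eta)s$ in place of $s$. Put $\Phi_s(v)=e^{-s\eta}\Phi\{(v+\eta)/(1+\eta)\}$. Since $E$ is decreasing, small $\eta$ and $\delta$ give the claim.

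For b, integrate
$$\frac{B_s(v_\circ)F(z)}{B_s(z)}\cdot\frac{2v_\circ}{z^2-v_\circ^2}$$
around the right half-plane. The residue theorem gives $|F(v_\circ)-\sum l_jF(v_j)|\le|B_s(v_\circ)|\sup|F|$, where
$$l_j=\frac{2v_\circ B_s(v_\circ)}{B_s'(v_j)(v_\circ^2-v_j^2)}.$$
By (3), $c=V(v_\circ)+v_\circ-E(k)$ is positive. Both bounds now follow from Lemma 2(ii) and (iii). ∎

### The upper bound

**Lemma 4** *Fix $0\le k<1$, $\varepsilon>0$, an integer $N\ge1$, and $K$ as in Lemma 1a. Put $t^2=L/\{E(k)+2\varepsilon\}$. Let $u$ be smooth and supported in $[\max(k,1/2),1]$, with $0\le u\le1$. Suppose that $G$ is concentrated on $\{v\ge k\}$ and $\|\mathcal P_{G'}-\mathcal P_G\|\le2a_m$. Then for every product of intervals $I\subseteq\mathbb R^d$,*
$$\int u(v)P_\xi(X\in I)\,dG'^0\le\int\{u(v)+CL^{-N}\}K(t\beta)P_\xi(X\in I)\,dG+Cm^{-c}.$$
*The constants depend on $u$ only through bounds on finitely many derivatives.*

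**Proof.** Let $s=t^2/2$. By Jackson's theorem there is a polynomial $Q$ of degree at most $\sqrt L$ with
$$L^{-N-2}\le Q(e^{-v})-(1+v)^{q+4}u(v)\le CL^{-N-2},\qquad v\ge0.$$
Since $Q$ is bounded on $[0,1]$, it is $e^{O(\sqrt L)}$ on any fixed disc. Put
$$\Psi(v)=\Phi_{s/2}(v)^2\,Q(e^{-v})\,(1+v)^{-q-4},\qquad A(v)=e^{-sv}\Psi(v).$$
By Lemma 3a, for large $m$,
$$A\ge u\ \text{ on }(0,\infty),\qquad A\le u+CL^{-N}\ \text{ on }[k,\infty).\tag{4}$$
On $\operatorname{Re}v>-\eta$ we also have $|\Psi(v)|\le m^{1/2-c}|1+v|^{-q-4}$, because $s\{E(k)+\varepsilon\}$ is a fixed fraction of $L/2$ smaller than one.

Laplace inversion along $\operatorname{Re}v=-\eta/2$ gives $\Psi(v)=\int_0^\infty e^{-av}\kappa(a)\,da$. Here $\kappa$ vanishes for $a\le0$, and it and its first $q+2$ derivatives are bounded by $Cm^{1/2-c}e^{-\eta a/2}$.

Write $K(t\beta)=\int e^{i\omega\cdot\beta}K_t(\omega)\,d\omega$, and define
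$$h(z,w_1)=\frac12\iint e^{i(\omega\cdot z+\omega'w_1)}K_t(\omega)\,|\omega'|\,\kappa\Big(\frac{|\omega|^2+\omega'^2}2-s\Big)\,d\omega\,d\omega' .$$
Taking expectations and substituting $a=(|\omega|^2+\omega'^2)/2-s$ shows that
$$\mathbb E_{\beta,\xi}\,h(Z,W_1)=K(t\beta)A(v).$$

On the support of the integrand $|\omega'|\ge ct$, so the integrand has $q+2$ continuous, rapidly decaying derivatives. Integration by parts shows that the mixed derivative $\partial_{z_1}\cdots\partial_{z_q}\partial_{w_1}h$ has $L^1$ norm at most $L^Cm^{1/2-c}$. Writing $h$ as the integral of this derivative over an orthant, we obtain
$$\big|(\mathcal P_{G'}-\mathcal P_G)\{\mathbf 1(X\in I)h\}\big|\le2a_mL^Cm^{1/2-c}\le Cm^{-c/2}.$$
Given the parameters, $X$ is independent of $(Z,W)$. The lemma follows from (4), $K\ge0$ and $K(0)=1$. ∎

**Proposition 1** *If $G$ is regular, then uniformly over $\Gamma$ and over priors $G'$ with $\|\mathcal P_{G'}-\mathcal P_G\|\le2a_m$,*
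$$N_{G'}(\Gamma)\le N_G(\Gamma)+r_mD(\Gamma)+o(r_m).$$

**Proof.** By (A3), the $\mathcal P_G$-probabilities of
$$\{Y\notin[-M,M]^n\},\qquad\{|W_1|>M^{1/2}\},\qquad\{|W_1|\le M^{-1/2}\}$$
are $o(r_m)$. The same then holds under $\mathcal P_{G'}$. Consequently $G'(v\notin[1/M,M])=o(r_m)$.

Tile $[-M,M]^d$ by the $m^{o(1)}$ cubes $I$ of side $1/M$. Let $p_I(v)$ be the null probability that $(x,Z,W)\in\Gamma$, averaged over $x\in I$. Each derivative of $p_I$ in $\log v$ is bounded uniformly in $I$ and $\Gamma$. Put $\bar p(\xi)=\sum_IP_\xi(X\in I)p_I(v)$. Comparing $\phi_v(\cdot-\gamma)$ with its cube averages gives, for $v\ge1/(2M)$,
$$-CM^{-1/2}\le P_{0,\xi}(\Gamma)-\bar p(\xi)\le CM^{-1/2}+P_\xi(X\notin[-M,M]^d).$$

Fix small $\delta,\varepsilon>0$. Take a smooth partition of unity $\chi_j(v)=\chi(e^{-j\delta}v)$, $j\in\mathbb Z$, with $\chi$ supported in $[e^{-2\delta},1]$. Only $O(\sqrt L)$ of its members meet $[1/M,M]$. Let $k_j$ be the largest multiple of $\delta$ not exceeding $\min(v_*e^{-j\delta},e^{-2\delta})$. There are finitely many such values.

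For each of these $j$ and each $I$, apply Lemma 4 to the rescaled data $e^{-j\delta/2}Y$, with $k=k_j$, $u(v)=\chi(v)p_I(e^{j\delta}v)$ and $N=q+1$. The norm $\|\cdot\|$ is unchanged by rescaling. Summing over $I$ and $j$ gives
$$N_{G'}(\Gamma)\le N_G(\Gamma)+\sum_j\int\chi_j(v)P_{0,\xi}(\Gamma)\int K(t_j\beta)g(\beta,\xi)\,d\beta\,d\xi+o(r_m),$$
where $t_j^2=Le^{-j\delta}/\{E(k_j)+2\varepsilon\}$.

By (A2), continuity of $g$ and dominated convergence, $r_m^{-1}\sum_j\chi_j(v)\int K(t_j\beta)g(\beta,\xi)\,d\beta$ converges in $L^1(d\xi)$ to
$$g(0,\xi)\Big(\int K\Big)\sum_j\chi_j(v)\big[e^{j\delta}\{E(k_j)+2\varepsilon\}\big]^{q/2}.$$
For $v>v_*$ in the support of $\chi_j$ we have $e^{j\delta}\le e^{2\delta}v$ and $|k_j-v_*/v|\le3\delta$. Letting $\delta,\varepsilon\to0$ and $\int K\to c_q$ completes the proof. ∎

### The lower bound

**Proposition 2** *If $G$ is regular and $\varepsilon>0$, there are priors $G'=G'_m$ and $c>0$ such that, for large $m$,*
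$$\sup_y\Big|\frac{f_{G'}(y)}{f_G(y)}-1\Big|\le m^{-1/2-c},\qquad\sup_\Gamma\big|N_{G'}(\Gamma)-N_G(\Gamma)-r_mD(\Gamma)\big|\le\varepsilon r_m .$$

**Proof.** We first build a perturbation near one variance $v_0>v_*$. Take a small $\eta>0$ and choose units in which $v_0=1+3\eta$. In these units put
$$k=\max(v_*,\eta)<1,\quad v_\circ=1+\eta,\quad s=\frac{(1/2+\eta)L}{E(k)},\quad t^2=2(1+2\eta)s.$$
Let $c'=(1-2\eta)c_q$. By Lemma 1b, choose $J$ with $c'J\le1-\eta$. Define the signed measure
$$\rho=c'\big\{t^{-q}\delta_0-J(t\beta)e^{-\eta|\beta|^2/2}\,d\beta\big\}.$$

Let $\rho_0$ be the same measure without the Gaussian factor. Its Fourier transform is $O(t^{-q})$ and vanishes for $|\omega|\le t$. Completing the square gives
$$(\rho*\phi_a)(z)=(1+\eta a)^{-q/2}\,e^{-\eta|z|^2/\{2(1+\eta a)\}}\,(\rho_0*\phi_{a/(1+\eta a)})\Big(\frac z{1+\eta a}\Big).$$
Fourier inversion therefore yields
$$|(\rho*\phi_a)(z)|\le Ce^{-sa}e^{-\eta|z|^2/4},\qquad\eta\le a\le2.\tag{5}$$

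Take $v_j,l_j$ from Lemma 3b and put $u_j=v_\circ-v_j$. For $\xi=(\gamma,v)$ with $1+2\eta<v<1+4\eta$, define the signed prior
$$\Delta_\xi=\rho\otimes\delta_{(\gamma,v)}-\sum_jl_j\,(\rho*\phi_{u_j})\otimes\delta_{(\gamma,v-u_j)} .$$
All its variances lie in a fixed compact subset of $(v_*,\infty)$. By (5) and the bound on $l_j$, the $\beta$-densities in the sum have total absolute value at most
$$Cse^{-cs}e^{-\eta|\beta|^2/4}.\tag{6}$$

Every term of $\Delta_\xi$ gives $Z$ the same distribution up to its coefficient. The marginal density of $Y$ under $\Delta_\xi$ thus factors as
$$(\rho*\phi_v)(z)\Big\{F(v_\circ)-\sum_jl_jF(v_j)\Big\},\qquad F(u)=\phi_{u+v-v_\circ}(x-\gamma,w).$$
Since $v-v_\circ>\eta$, $F$ is analytic and bounded on $\operatorname{Re}u\ge0$, uniformly in $x,\gamma,w$. By (5) and Lemma 3b, the density is at most $Ce^{-sE(k)}=Cm^{-1/2-\eta}$ in absolute value.

For bounded $\gamma$ it is also at most $m^Ce^{-c|y|^2}$. A weighted geometric mean of the two bounds gives $Cm^{-1/2-\eta/2}e^{-c|y|^2}$, with a smaller $c$. Because $G$ charges arbitrarily large variances, $e^{c|y|^2}f_G(y)$ is bounded away from zero. The perturbing density is therefore at most $Cm^{-1/2-\eta/2}f_G(y)$.

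Return to the original units, scaling $\rho$ so that its continuous part still has density $-c'J(t\beta)$ times a Gaussian factor equal to 1 at zero. Its atom is then $r_m$ times a constant. This constant tends to $c_q\{v_0E(v_*/v_0)\}^{q/2}$ as $\eta\to0$, locally uniformly in $v_0$.

Now choose a compact $\mathcal C\subset\Xi$ that carries all but $\varepsilon/4$ of the integral defining $D(\mathbb R^n)$. Take finitely many continuous, compactly supported $\chi_i\ge0$ with $\sum\chi_i\le1$ and equality on $\mathcal C$, each supported in one of the variance ranges above. Put
$$\Delta=\sum_i\int\chi_i(\xi)\,g(0,\xi)\,\Delta_\xi^{(i)}\,d\xi .$$

We check that $G+\Delta$ is nonnegative for large $m$. We have $c'J\le1-\eta$, and $J(t\beta)\to0$ uniformly outside any neighborhood of zero. By (A1), the continuous parts of the measures $\rho$ thus remove at most $(1-\eta/2)g$. By (6) and (A1), the remaining terms remove at most $\eta g/2$.

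The total mass of $G+\Delta$ is $1+O(m^{-1/2-\eta/2})$. Let $G'$ be its normalization. The first claim follows from the bound on the perturbing density. Apart from the normalization, the null part changes only through the atoms of the measures $\rho$. For small $\eta$ this gives the second claim. ∎

For these priors the $\chi^2$ divergence for one observation is at most $m^{-1-2c}$. The laws of the whole sample under $G$ and $G'$ thus differ by $O(m^{-c})$ in total variation.

### Proof of Theorem 1

Part a holds on the event $\|\mathbb P_m-\mathcal P_G\|\le a_m$. On that event, Proposition 1 gives the upper half of b.

The prior $G'$ of Proposition 2 qualifies in the definition of $U_m$ with probability at least $1-1/m$ under $G'$, and hence with probability $1-O(m^{-c})$ under $G$. This gives the lower half of b. Transferring the event $\{U_m'\ge N_{G'}(\Gamma)\}$ from $G'$ to $G$ in the same way proves c. ∎

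### Proof of Corollary 1

By (A1) and (A2), $\tilde g$ is continuous and bounded, and $e^{\varepsilon|\cdot|^2}\tilde g$ is bounded away from zero for every $\varepsilon>0$.

The law of $Z/|W|$ depends only on the law of $\beta/\sqrt v$. Keep that law, and make $\xi$ independent of it, with $\gamma$ normal and $v$ log-normal. The new prior is regular with $v_*=0$. Theorem 1c at this prior proves a, since $E(0)=\pi/2>E(k)$ for $k>0$.

For the upper bound in b, take $t^2=(1-\eta)L$. The function $\int e^{i\omega\cdot z+|\omega|^2/2}K_t(\omega)\,d\omega$ of a z-score is unbiased for $K(t\beta/\sqrt v)$ and is bounded by $Cm^{(1-\eta)/2}$. Its mean is at least $p_0$ under every prior, and equals $p_0+t^{-q}\{\tilde g(0)\int K+o(1)\}$ under $G$. Hoeffding's inequality gives a valid bound with this excess.

For the lower bound, add $\tilde g(0)\rho$ to the law of $\beta/\sqrt v$, taking $s=(1/2+\eta)L$ in the definition of $\rho$, and normalize. The result is a prior for large $m$, as in Proposition 2. By (5) with $a=1$ and the lower bound on $\tilde g$, the density of the z-score changes by a factor $1+O(m^{-1/2-\eta})$. Argue as for Theorem 1c and let $\eta\to0$. ∎

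### Proof of Theorem 2

**Part a.** Let $G$ be the empirical distribution of the parameters. By Hoeffding's inequality and a union bound, with probability at least $1-1/m$ every $\Gamma\in\mathcal G_m$ contains at most $m\{N_G(\Gamma)+b_m\}$ null observations. With Theorem 1a, this shows that $FDP\le\alpha-2/m$ or nothing is rejected, except with probability $2/m$. If $\alpha\le2/m$, nothing is ever rejected. Both claims follow.

**Preliminaries.** Drop the subscript $G$. The density $f$ and its null part are real-analytic in $(x,z,|w|^2)$ for $w\ne0$. Indeed, the Gaussian kernel is bounded uniformly in the parameters on a complex neighborhood of each such point. Since $\ell$ is not constant, $\ell(Y)$ has no atoms, and its support is an interval.

It follows that some $\tau\in(\alpha,1)$ in the interior of this interval gives $N(\Gamma^*)=\alpha\mathcal P(\Gamma^*)$. The identity $1-\ell-\lambda(\ell-\alpha)=(1+\lambda)(\tau-\ell)$ then yields, for every $\Gamma$,
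$$T(\Gamma)-\lambda\{N(\Gamma)-\alpha\mathcal P(\Gamma)\}=T(\Gamma^*)-(1+\lambda)\int_{\Gamma\triangle\Gamma^*}|\ell-\tau|\,d\mathcal P .\tag{7}$$
In particular $T(\Gamma^*)=\Pi(\alpha)$.

Let $e=dD/d\mathcal P$. Let $\ell'$ be the posterior null probability under the prior $G'$ of Proposition 2. For large $m$,
$$\mathbb E_G|\ell'-\ell-r_me|\le3\varepsilon r_m.\tag{8}$$
Write $\mathcal R$ for the set of rejected indices and $\ell_i=\ell(Y_i)$, and similarly $\ell_i'$ and $e_i$.

**Part c.** Given the data, the null indicators are independent. Hoeffding's inequality under $G'$ therefore shows that
$$\sum_{\mathcal R}(\ell_i'-\alpha)\le m^{2/3}$$
with probability at least $1-\zeta-O(m^{-c})$. The same bound holds under $G$. Under $G$ we also have $TP\le\sum_{\mathcal R}(1-\ell_i)+m^{2/3}$, except with probability $O(1/m)$. On these events,
$$TP\le\sum_{i=1}^m\{1-\ell_i-\lambda(\ell_i'-\alpha)\}_++O(m^{2/3}).$$

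The summands are bounded, independent and identically distributed. By (8) and dominated convergence, their mean is at most
$$\mathbb E\{(1+\lambda)(\tau-\ell)-\lambda r_me\}_++C\varepsilon r_m=\Pi(\alpha)-\lambda D(\Gamma^*)r_m+C\varepsilon r_m+o(r_m).$$
A further application of Hoeffding's inequality proves c, with exceptional probability $\zeta+O(m^{-c})$.

**Part b.** The preceding argument with $\zeta=2/m$ gives the upper bound, both in probability and in expectation.

For the lower bound, choose $\tau_m<\tau$ so that $\Gamma_m=\{\ell\le\tau_m\}$ satisfies
$$N(\Gamma_m)-\alpha\mathcal P(\Gamma_m)=-\{D(\Gamma^*)+\varepsilon\}r_m .$$
Then $\tau_m\to\tau$ and $\mathcal P(\Gamma^*\setminus\Gamma_m)=O(r_m)$. By (7),
$$T(\Gamma_m)=\Pi(\alpha)-\lambda\{D(\Gamma^*)+\varepsilon\}r_m+o(r_m).$$

We next approximate $\Gamma_m$ within $\mathcal G_m$. By (A3), the densities of $\mathcal P$ and $N$ are within $o(r_m)$ in $L^1$ of their cube averages, taken as zero off the grid, and each cube has mass $o(r_m)$. The same holds for $D$ with $o(1)$.

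Weight each cube by the fraction of its volume that lies in $\Gamma_m$. Among weights in $[0,1]$ with the same $\mathcal P$, $N$ and $D$ totals, an extreme point has at most three fractional entries. Rounding these gives $\Gamma_m'\in\mathcal G_m$ whose $\mathcal P$ and $N$ values are within $o(r_m)$ of those of $\Gamma_m$, with $D(\Gamma_m')\to D(\Gamma^*)$.

The following statements hold except with probability $O(m^{-c})$. Empirical frequencies of observations and of true positives are within $O(b_m)=o(r_m)$ of their means, uniformly over $\mathcal G_m$. By Proposition 1, $\Gamma_m'$ is feasible, so
$$\mathcal P(\widehat\Gamma)\ge\mathcal P(\Gamma_m)-o(r_m).$$
Feasibility of $\widehat\Gamma$ and the lower half of Theorem 1b give
$$N(\widehat\Gamma)-\alpha\mathcal P(\widehat\Gamma)\le-r_mD(\widehat\Gamma)+2\varepsilon r_m .$$

These two inequalities and (7) force $\mathcal P(\widehat\Gamma\triangle\Gamma^*)\to0$, and hence $D(\widehat\Gamma)\to D(\Gamma^*)$. Since $T=(1-\alpha)\mathcal P-(N-\alpha\mathcal P)$, they now yield $T(\widehat\Gamma)\ge T(\Gamma_m)-3\varepsilon r_m-o(r_m)$. As $\varepsilon$ is arbitrary, b follows.

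**Part d.** Put $\lambda'=\lambda\mathcal P(\Gamma^*)$, $\bar R=|\mathcal R|/m$ and $\bar F=m^{-1}\sum_{\mathcal R}\ell_i$, so that $\mathbb E\,TP/m=\mathbb E(\bar R-\bar F)$. By (2) at $a=0$, the number $\varrho=\{\Pi(\alpha)-\lambda'\alpha\}/2$ is positive. Let $I=\mathbf 1\{\bar R\ge\varrho\}$ and
$$\Omega=\Pi(\alpha)+\lambda'(I\bar F/\bar R-\alpha)-(\bar R-\bar F),$$
where $I\bar F/\bar R$ is zero when $I=0$. In that case $\Omega\ge\varrho$.

The set of pairs $(\mathcal P(\Gamma),N(\Gamma))$ is compact and convex, with support function $\mathbb E(u_1+u_2\ell)_+$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $(\bar R,\bar F)$ is within $O(m^{-1/3})$ of this set except with probability $O(1/m)$.

On the part of the set with first coordinate at least $\varrho/2$, condition (2) makes the expression for $\Omega$ with $I=1$ nonnegative. It vanishes there only at $(\mathcal P(\Gamma^*),N(\Gamma^*))$. Thus $\mathbb E\,\Omega_-=O(m^{-1/3})$.

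FDR control under $G'$, the total variation bound and (8) give
$$\alpha\ge\mathbb E_G(I\bar F/\bar R)+r_m\mathbb E_G\Big(I\sum_{\mathcal R}e_i/|\mathcal R|\Big)-C\varepsilon r_m .$$
Therefore
$$\mathbb E_G\,TP/m\le\Pi(\alpha)-\lambda'r_m\,\mathbb E_G\Big(I\sum_{\mathcal R}e_i/|\mathcal R|\Big)-\mathbb E_G\Omega+C\varepsilon r_m .$$

Along a subsequence on which $\mathbb E\Omega$ stays away from zero, the claim is immediate. Along one on which $\mathbb E\Omega\to0$, we have $(\bar R,\bar F)\to(\mathcal P(\Gamma^*),N(\Gamma^*))$ in probability. With $\mathcal R^*=\{i:Y_i\in\Gamma^*\}$, it follows that
$$m^{-1}\sum_{\mathcal R\triangle\mathcal R^*}|\ell_i-\tau|=m^{-1}\sum_{\mathcal R^*}(\tau-\ell_i)-(\tau\bar R-\bar F)\to0,$$
so $|\mathcal R\triangle\mathcal R^*|=o_P(m)$. Since $e$ is integrable, $\sum_{\mathcal R}e_i/|\mathcal R|\to D(\Gamma^*)/\mathcal P(\Gamma^*)$ in probability. Fatou's lemma and $\varepsilon\to0$ complete the proof. ∎
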